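\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\newcommand{\Sn}{\mathbb{S}^n}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bze}{\boldsymbol{\zeta}}
\newcommand{\bom}{\boldsymbol{\omega}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}_0}
\newcommand{\cD}{\mathcal{D}_{\epsilon}}

\title{Constrained Stabilization on the $n$-Sphere with Arbitrary Disjoint Star-shaped Constraints}
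\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the stabilization of a velocity-controlled point on the $n$-sphere, $n\geq2$, among finitely many closed, pairwise disjoint star-shaped constraints. The known almost global result requires an additional separation condition on the regions between the constraints and the target. We show that the known controller can fail without this condition, whatever its gains. We then give a bounded, Lipschitz, time-invariant feedback law that guarantees safety and almost global asymptotic stability without it. The law uses the same data as before: one star center per constraint, the separation from the nearest constraint, and a margin $\epsilon\in(0,1]$ for which the $\epsilon$-dilated constraints are disjoint and exclude the target. No boundary regularity or gain threshold is needed. Moreover, every trajectory has length at most $C\epsilon^{-3/2}$, where $C$ is independent of the dimension and of the number and shapes of the constraints.
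\end{abstract}

\section{Introduction}
The pointing direction of a rigid body evolves on the $2$-sphere \cite{bullo}, and its attitude can be represented on the $3$-sphere. Forbidden directions and attitudes therefore lead to stabilization problems on a sphere with obstacles.

Most solutions describe the obstacles by cones or quadratic inequalities. Examples include the barrier potentials of \cite{lee} and the stereographic reduction of \cite{berkane} to the sphere worlds of \cite{kr}. Sawant and Tayebi \cite{st} treated the much larger class of star-shaped constraints. Their controller blends attraction to the target with repulsion from a center of the nearest constraint, and it measures nothing about that constraint except its distance. They prove almost global asymptotic stability \cite[Theorem~2]{st} provided that the centers are interior points different from the antipode of the target, that a parameter exceeds a threshold depending on the geometry, and that certain regions between the constraints and the target are pairwise disjoint \cite[Assumption~2]{st}. The last condition excludes, for instance, a constraint lying deep in the notch of a V-shaped one that opens toward the target. It is retained in the second-order extension \cite{st2}, which also assumes $C^2$ boundaries.

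In Euclidean space, star-shaped obstacles can be handled by deforming them radially into balls \cite{rk,vk} or points \cite{loizou,cl} and pulling back a controller for the simpler space. This requires the Jacobian of the deformation, and hence the gradients of functions describing the obstacles. The modulation method of \cite{huber} likewise uses normal directions. Such derivatives are not among the data available in \cite{st}, and a general closed star-shaped set need not have normals.

In this paper, we remove the additional separation condition using only the data of \cite{st}. We borrow the radial collapse of an obstacle to a point from \cite{rk,loizou,cl}, but the controller never differentiates it. We build the collapse from a normalized distance that is monotone along the geodesics leaving the center. An explicit damping of the motion across these geodesics then compensates for the unknown Jacobian.

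The contributions are the following.
\begin{enumerate}
\item \textit{Disjointness is sufficient:} For closed, pairwise disjoint star-shaped constraints not containing the target, we obtain safety and almost global asymptotic stability with any positive gain (Theorem~\ref{thm:main}). As in \cite{st}, a margin $\epsilon$ must be known. The centers may be boundary points or antipodal to the target.
\item \textit{A uniform bound on path length:} All closed-loop trajectories have length at most $C\epsilon^{-3/2}$, with an absolute constant $C$.
\item \textit{A different controller is necessary:} For every $n\geq2$, we construct disjoint star-shaped constraints for which every safe, locally Lipschitz law of the attractive--repulsive form used in \cite{st} fails on a nonempty open set of initial conditions (Theorem~\ref{thm:neg}).
\end{enumerate}

Sections~\ref{sec:not} and~\ref{sec:prob} fix the notation and the problem. Section~\ref{sec:neg} states the negative result, and Section~\ref{sec:main} presents the controller and its analysis. Section~\ref{sec:app} applies it to attitude control, and Section~\ref{sec:con} concludes. The proofs are in the Appendix.

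\section{Notations and preliminaries}\label{sec:not}
We largely follow the notation of \cite{st}. Let $\Sn$ be the unit sphere of $\mathbb{R}^{n+1}$, and let $\bP(\bx)=\mathbf{I}_{n+1}-\bx\bx^\top$. The interior of $\mathcal{B}\subset\Sn$ relative to $\Sn$ is written $\mathcal{B}^\circ$.

\noindent{\bf Spherical separation:} Set $d_s(\bx,\bx')=1-\bx^\top\bx'$. For a nonempty closed set $\mathcal{B}\subset\Sn$, let
\begin{gather*}
d_s(\bx,\mathcal{B})=\min_{\bx'\in\mathcal{B}}d_s(\bx,\bx'),\qquad d(\bx,\mathcal{B})=\sqrt{2d_s(\bx,\mathcal{B})},\\
\cD(\mathcal{B})=\{\bx\in\Sn\mid d_s(\bx,\mathcal{B})\leq\epsilon\}.
\end{gather*}
The function $d(\cdot,\mathcal{B})$ is the Euclidean distance to $\mathcal{B}$, so it is $1$-Lipschitz.

\noindent{\bf Star-shaped sets:} A point $\bg\in\mathcal{B}$ is a \emph{center} of $\mathcal{B}$ if $-\bg\notin\mathcal{B}$ and $\mathcal{B}$ contains the shortest geodesic from $\bg$ to each of its points. The set of centers is $\sigma(\mathcal{B})$, and $\mathcal{B}$ is \emph{star-shaped} if $\sigma(\mathcal{B})\neq\emptyset$.

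\noindent{\bf Polar coordinates:} Given $\bg\in\Sn$ and a unit vector $\bv\perp\bg$, put
\begin{align*}
\bX(\theta,\bv)&=\cos\theta\,\bg+\sin\theta\,\bv,\\
\be(\theta,\bv)&=-\sin\theta\,\bg+\cos\theta\,\bv.
\end{align*}
Each $\bx\neq\pm\bg$ equals $\bX(\theta,\bv)$ for a unique pair $(\theta,\bv)$ with $\theta\in(0,\pi)$. The curves of constant $\bv$ are called \emph{meridians}. Along any differentiable curve avoiding $\pm\bg$,
\begin{equation}\label{eq:polar}
\dot{\bx}=\dot\theta\,\be(\theta,\bv)+\sin\theta\,\dot{\bv},\qquad\dot{\bv}\perp\bg,\ \ \dot{\bv}\perp\bv.
\end{equation}

\section{Problem formulation}\label{sec:prob}
Let $n\geq2$ and consider
\begin{equation}\label{eq:sys}
\dot{\bx}=\bP(\bx)\bu,\qquad\bx\in\Sn,\quad\bu\in\mathbb{R}^{n+1}.
\end{equation}
The target is $\bx_d\in\Sn$. The unsafe region is $\cU=\bigcup_{i\in\mathbb{I}}\cU_i$, where $\mathbb{I}=\{1,\ldots,m\}$, and the free space is $\cM=\Sn\setminus\cU^\circ$.

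\begin{assumption}\label{as}
Each $\cU_i$ is closed and star-shaped, with a known center $\bg_i\in\sigma(\cU_i)$. A number $\epsilon\in(0,1]$ is known such that the sets $\cD(\cU_i)$ are pairwise disjoint and do not contain $\bx_d$.
\end{assumption}

By compactness, such an $\epsilon$ exists whenever the $\cU_i$ are pairwise disjoint and $\bx_d\notin\cU$. Every choice of $\epsilon$ and $\bg_i$ allowed in \cite{st} satisfies Assumption~\ref{as}; see \cite[Lemma~2]{st}.

We seek a continuous feedback law with two properties:
\begin{enumerate}
\item It is \emph{safe}, meaning that $\cM$ is forward invariant.
\item It makes $\bx_d$ \emph{almost globally asymptotically stable}, meaning that $\bx_d$ is stable and attracts all initial conditions outside a set of measure zero.
\end{enumerate}
Besides $\bx$, $\bx_d$ and $\epsilon$, the law may use only $\bg_i$ and $d_s(\bx,\cU_i)$, and only when $\bx\in\cD(\cU_i)$.

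\section{Limitation of attractive--repulsive control laws}\label{sec:neg}
Call a feedback law on $\cM$ \emph{attractive--repulsive} if $\bP(\bx)\bu(\bx)$ is locally Lipschitz and
\begin{equation}\label{eq:ar}
\bu(\bx)=\begin{cases}A(\bx)\bx_d-B(\bx)\bg_i,&\bx\in\cD(\cU_i),\\ A(\bx)\bx_d,&\bx\notin\cD(\cU),\end{cases}
\end{equation}
for scalar functions $A$ and $B$ with $B\geq0$. The controller of \cite[Theorem~2]{st} corresponds to
\[
A=k_1\min\{1,d_s(\bx,\cU)/\epsilon\},\qquad B=(k_1-A)/\kappa,
\]
with $k_1,\kappa>0$. It is safe and locally Lipschitz \cite[Lemmas~4 and~5]{st}. Its authors point out that closed trajectories might occur, and they impose their separation condition to exclude them. The next theorem shows that convergence can indeed fail, and that no tuning restores it.

\begin{theorem}\label{thm:neg}
For every $n\geq2$, there exist finitely many closed, pairwise disjoint star-shaped sets $\cU_i\subset\Sn\setminus\{\bx_d\}$ such that:
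\begin{enumerate}
\item Each $\cU_i$ has exactly one center, and it lies in $\cU_i^\circ$.
\item There is a nonempty open subset of $\cM$ such that, for every $\epsilon$ satisfying Assumption~\ref{as} and every safe attractive--repulsive law, the solutions starting in it satisfy $\bx_d^\top\bx(t)<0$ for all $t\geq0$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{ap:neg}.\end{proof}

The sets are arranged like the blades of a turbine whose axis passes through the target. Passing between two blades requires turning in one direction about this axis, while the repulsion turns the state in the other.

\section{Constrained stabilization under disjoint star-shaped constraints}\label{sec:main}
Let Assumption~\ref{as} hold, and set $r=\sqrt{\epsilon}/2\leq1/2$. The meridians from $\bg_i$ converge again at $-\bg_i$, so $d(\cdot,\cU_i)$ need not be monotone along them. We use instead
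\begin{equation}\label{eq:rho}
\rho_i(\bx)=\frac{d(\bx,\cU_i)}{\|\bx+\bg_i\|}=\sqrt{\frac{d_s(\bx,\cU_i)}{1+\bg_i^\top\bx}},\qquad\bx\neq-\bg_i.
\end{equation}
Define
\begin{align*}
\cA_i&=\{\bx\in\Sn\mid d(\bx,\cU_i)\leq r\|\bx+\bg_i\|\},\\
\cO_i&=\{\bx\in\Sn\mid d(\bx,\cU_i)<2\sqrt2\,r\}\setminus\{-\bg_i\},
\end{align*}
and $\cA=\bigcup_i\cA_i$. The set $\cA_i$ is compact, $\cO_i$ is open, and $\cU_i\subset\cA_i\subset\cO_i\subset\cD(\cU_i)$.

For $\bx\in\cO_i\setminus\{\bg_i\}$, with polar coordinates $(\theta,\bv)$ about $\bg_i$, let
\begin{equation}\label{eq:lambda}
\begin{aligned}
\lambda&=1-\big(\max\{0,1-\rho_i(\bx)/r\}\big)^2,\\
\vartheta&=2\arctan\big(\lambda\tan(\theta/2)\big)\in[0,\theta].
\end{aligned}
\end{equation}
The \emph{virtual state} is $\Phi(\bx)=\bX(\vartheta,\bv)$. It equals $\bg_i$ on $\cU_i$ and $\bx$ on $\cO_i\setminus\cA_i$, and we set $\Phi(\bx)=\bx$ for all $\bx\notin\cA$.

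\begin{lemma}\label{lem:geo}
Under Assumption~\ref{as}, for each $i\in\mathbb{I}$:
\begin{enumerate}
\item $\rho_i(\bX(\theta,\bv))$ is nondecreasing in $\theta\in[0,\pi)$.
\item $|\rho_i(\bX(\theta,\bv))-\rho_i(\bX(\theta,\bv'))|\leq\|\bv-\bv'\|$.
\item If $\rho_i(\bx)\geq r$, then $\theta>r$.
\item $\Phi$ maps $\cA_i\setminus\cU_i$ into $\cA_i$ and is injective on $\Sn\setminus\cU$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{ap:geo}.\end{proof}

On $\cO_i\setminus\{\bg_i\}$, introduce three weights in $[0,1]$,
\begin{equation}\label{eq:weights}
\begin{gathered}
a=\min\{1,\vartheta/r\},\qquad\chi=\min\{1,\theta/r\},\\
\alpha=\frac{r^2\lambda^2}{r^2\lambda^2+4(1-\lambda)},
\end{gathered}
\end{equation}
and the vector $\bw=\bx_d-(\bg_i^\top\bx_d)\bg_i-(\bv^\top\bx_d)\bv$. For every angle $\theta'$,
\begin{equation}\label{eq:dec}
\bP(\bX(\theta',\bv))\bx_d=\big(\bx_d^\top\be(\theta',\bv)\big)\be(\theta',\bv)+\bw.
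\end{equation}
For any $k_1>0$, the proposed control law is
\begin{equation}\label{eq:law}
\bu(\bx)=\begin{cases}k_1\bu_i(\bx),&\bx\in\cA_i,\\ k_1\bP(\bx)\bx_d,&\bx\notin\cA,\end{cases}
\end{equation}
where $\bu_i(\bg_i)=\mathbf{0}$ and, for $\bx\neq\bg_i$,
\begin{equation}\label{eq:ui}
\bu_i(\bx)=\chi\Big[\big(a\,\bx_d^\top\be(\vartheta,\bv)+1-a\big)\be(\theta,\bv)+a\alpha\bw\Big].
\end{equation}
By Claim~3 of Lemma~\ref{lem:geo}, on $\cO_i\setminus\cA_i$ one has $\vartheta=\theta$ and $a=\chi=\alpha=1$. Hence \eqref{eq:dec} shows that $\bu=k_1\bu_i$ on all of $\cO_i$. We extend $a$ continuously to $\Sn$ by setting $a=1$ outside $\cA$ and $a(\bg_i)=0$. Then $a$ vanishes exactly on $\cU$.

\begin{remark}
Along the meridian, \eqref{eq:ui} applies the attraction felt at the virtual state. It blends this with repulsion, as in \cite{st}, only when the virtual state is close to $\bg_i$. The weight $\alpha$ damps the motion across meridians, and $\chi$ removes the singularity at $\bg_i$. Since $\be(\theta,\bv)=-\bP(\bx)\bg_i/\sin\theta$, the closed-loop field is still a combination of $\bP(\bx)\bx_d$ and $\bP(\bx)\bg_i$. It escapes Theorem~\ref{thm:neg} because the coefficient $B$ in \eqref{eq:ar} may be negative.
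\end{remark}

\subsection{Safety and stability analysis}
Throughout this subsection, Assumption~\ref{as} holds, and solutions are those of \eqref{eq:sys} under \eqref{eq:law}.

\begin{lemma}\label{lem:safe}
The map $\bu$ is Lipschitz on $\Sn$, tangent to $\Sn$, and satisfies $\|\bu\|\leq k_1$. Both $\cM$ and $\Sn\setminus\cU$ are forward invariant.
\end{lemma}
\begin{proof}See Appendix~\ref{ap:safe}.\end{proof}

A single Lyapunov function serves for all the constraints:
\begin{equation}\label{eq:W}
W(\bx)=d_s(\Phi(\bx),\bx_d)+r(a-1-\ln a),\qquad\bx\notin\cU.
\end{equation}
It is nonnegative and locally Lipschitz. On $\cO_i\setminus\cU_i$, put
\[
R=\bx_d^\top\be(\vartheta,\bv)+\frac{1-a}{a},\quad T=\|\bw\|,\quad\Gamma=\sqrt{R^2+T^2}.
\]
With $c=k_1\chi a>0$, it follows from \eqref{eq:polar} that the closed-loop system on this set is
\begin{equation}\label{eq:cl}
\dot\theta=cR,\qquad\sin\theta\,\dot{\bv}=c\alpha\bw.
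\end{equation}
Outside $\cA$, put $\Gamma=\|\bP(\bx)\bx_d\|$. By \eqref{eq:dec}, the two definitions agree on their common domain, and
\begin{equation}\label{eq:aone}
\Gamma^2=\|\bP(\Phi(\bx))\bx_d\|^2=W(2-W)\quad\text{when }a=1.
\end{equation}
A point outside $\cU$ is an equilibrium if and only if $\Gamma=0$.

\begin{lemma}\label{lem:dec}
Along any solution in $\Sn\setminus\cU$, for almost all $t$,
\begin{align}
\dot W&=-\Gamma\|\dot{\bx}\|&&\text{if }\bx\notin\cA,\label{eq:out}\\
\dot W&\leq-\frac r4\sin^2(\vartheta/2)\,\Gamma\|\dot{\bx}\|&&\text{if }\bx\in\cA.\label{eq:in}
\end{align}
\end{lemma}
\begin{proof}See Appendix~\ref{ap:dec}.\end{proof}

The next lemma keeps the coefficient in \eqref{eq:in} away from zero.

\begin{lemma}\label{lem:esc}
If $\bx(0)\notin\{\bg_1,\ldots,\bg_m\}$, then there is a finite $t_0\geq0$ such that $\int_0^{t_0}\|\dot{\bx}\|\,dt\leq2\pi$ and $a(\bx(t))\geq1/7$ for all $t\geq t_0$.
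\end{lemma}
\begin{proof}See Appendix~\ref{ap:esc}.\end{proof}

To turn the decrease of $W$ into a bound on length, we use the gradient-inequality argument of {\L}ojasiewicz and Kurdyka \cite{kurdyka}. We prove the required inequality directly, because its constant must not depend on the constraints.

\begin{lemma}\label{lem:kl}
For each $i\in\mathbb{I}$, there is a Borel function $\varphi_i:\mathbb{R}\to[0,\infty]$ with $\int_{\mathbb{R}}\varphi_i\leq32r$ such that $1/\Gamma\leq\varphi_i(W)$ at every point of $\cA_i$ with $1/7\leq a<1$.
\end{lemma}
\begin{proof}See Appendix~\ref{ap:kl}.\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $n\geq2$ and let Assumption~\ref{as} hold. For every $k_1>0$, the control law \eqref{eq:law} is Lipschitz, satisfies $\|\bu\|\leq k_1$, and gives system \eqref{eq:sys} the following properties:
\begin{enumerate}
\item The sets $\cM$ and $\Sn\setminus\cU$ are forward invariant.
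\item Every solution converges to an equilibrium, and
\begin{equation}\label{eq:len}
\int_0^\infty\|\dot{\bx}(t)\|\,dt\leq C\epsilon^{-3/2},
\end{equation}
where $C$ is an absolute constant ($C=10^6$ suffices).
\item The target $\bx_d$ is locally exponentially stable. The initial conditions in $\Sn$ that it does not attract consist of at most $2m+1$ equilibria and at most $2m+2$ nonconstant orbits. In particular, $\bx_d$ is almost globally asymptotically stable over $\cM$, and also over $\Sn$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{ap:main}.\end{proof}

\begin{remark}
Theorem~\ref{thm:main} covers every configuration covered by \cite[Theorem~2]{st}, as well as those of Theorem~\ref{thm:neg}. It also covers sets with no interior center, such as a bow tie.
\end{remark}

\begin{remark}
The estimate \eqref{eq:len} bounds length and not time, since solutions may linger near the undesired equilibria. The normalized input $k_1\bu/\|\bu\|$, which is discontinuous at the equilibria, follows the same orbits at speed $k_1$. From almost every initial condition, it therefore reaches $\bx_d$ safely within time $C\epsilon^{-3/2}/k_1$.
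\end{remark}

\section{Application to constrained attitude stabilization}\label{sec:app}
We use the input transformations of \cite{st}. Let $\bom\in\mathbb{R}^3$ be the angular velocity in the body frame, and write $\mathbf{q}^\times$ for the matrix of the cross product with $\mathbf{q}$.

\subsection{Reduced attitude control}
An inertial direction expressed in the body frame obeys $\dot{\bx}=\bx^\times\bom$ on $\mathbb{S}^2$. The choice $\bom=-\bx^\times\bu$ gives \eqref{eq:sys}. If the forbidden directions satisfy Assumption~\ref{as}, then \eqref{eq:law} yields safe and almost global pointing, with $\|\bom\|\leq k_1$ and $\int_0^\infty\|\bom\|\,dt\leq C\epsilon^{-3/2}$.

\subsection{Full attitude control}
A unit quaternion $\bx=[\eta,\mathbf{q}^\top]^\top\in\mathbb{S}^3$ obeys
\[
\dot{\bx}=\tfrac12\mathbf{E}(\bx)\bom,\qquad\mathbf{E}(\bx)=\begin{bmatrix}-\mathbf{q}^\top\\ \eta\mathbf{I}_3+\mathbf{q}^\times\end{bmatrix}.
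\]
Since $\mathbf{E}\mathbf{E}^\top=\bP(\bx)$, the choice $\bom=2\mathbf{E}^\top\bu$ gives \eqref{eq:sys}. Here $\cU$ must contain both quaternions of each forbidden attitude. Under Assumption~\ref{as}, Theorem~\ref{thm:main} applies, with $\|\bom\|\leq2k_1$ and $\int_0^\infty\|\bom\|\,dt\leq2C\epsilon^{-3/2}$.

\section{Conclusion}\label{sec:con}
Given a center for each constraint, a margin, and a distance measurement, disjointness of closed star-shaped constraints suffices for safe and almost global stabilization of any target outside them. Attraction and repulsion alone cannot always achieve this. Our bound on path length depends only on the margin, although we do not claim that its exponent or constant is optimal. The proposed field is Lipschitz but in general not differentiable, so the second-order design of \cite{st2} does not apply to it directly.

\appendix
\subsection{Proof of Theorem~\ref{thm:neg}}\label{ap:neg}
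\subsubsection{Construction and proof of Claim 1}
Choose orthonormal coordinates $\bx=(x_0,x_1,x_2,\bp)$, with $\bp\in\mathbb{R}^{n-2}$, such that $\bx_d=(1,0,0,\mathbf{0})$. For $n=2$, read $\|\bp\|=0$. Let $\ell=(x_1^2+x_2^2)^{1/2}$. Where $\ell>0$, write
\[
(x_1,x_2)=\ell(\cos\psi,\sin\psi),\quad h=x_0/\ell,\quad\bze=\bp/\ell.
\]
Consider the compact set
\begin{align*}
\cK&=\{\bx\in\Sn\mid x_0=x_1,\ x_1+x_2\geq0,\ \|\bp\|\leq2x_2\}\\
&=\{\ell>0,\ 0\leq\psi\leq\tfrac{3\pi}4,\ h=\cos\psi,\ \|\bze\|\leq2\sin\psi\}.
\end{align*}
It contains $\bg=(1,1,0,\mathbf{0})/\sqrt2$. On $\cK$, the inequality $h\leq-1/2$ forces $\psi\in[2\pi/3,3\pi/4]$. By compactness, there is $\mu>0$ such that every $\bx$ with $d(\bx,\cK)\leq\mu$ satisfies $\ell>0$ and
\begin{equation}\label{eq:sign}
h\leq-1/2\ \Longrightarrow\ \cos\psi<0<\sin\psi.
\end{equation}
Fix $m\geq24$ such that $\tau=2\pi/m\leq\mu/2$. Let $\cK_i$ and $\bg_i$ be the images of $\cK$ and $\bg$ under the rotation $\psi\mapsto\psi+i\tau$. The sets $\cK_1,\ldots,\cK_m$ are pairwise disjoint, because the cosine is injective on $[0,3\pi/4]$.

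The set $\cK$ lies in the open hemisphere $x_1+2x_2>0$. Central projection of this hemisphere onto $\mathbb{R}^n$ maps geodesics to segments and $\cK$ to a compact convex set. Take a closed Euclidean neighborhood of this set with small radius. Add two non-collinear segments that start at the image of $\bg$ and end slightly outside the neighborhood. Map the union back to $\Sn$, and let $\cU_i$ be its rotation by $i\tau$. If the enlargement is small enough, the $\cU_i$ are pairwise disjoint and
\[
\cK_i\subset\cU_i^\circ,\qquad\cU_i\subset\{\bx\mid d(\bx,\cK_i)\leq\tau\}.
\]
In particular, $\ell>0$ on $\cU$, so $\pm\bx_d\notin\cU$.

The point $\bg_i$ is an interior center of $\cU_i$. Near the tip of either added segment, the set consists of that segment alone. Any center must therefore lie on the lines of both segments, which gives $\sigma(\cU_i)=\{\bg_i\}$.

\subsubsection{Proof of Claim 2}
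Let $\epsilon$ satisfy Assumption~\ref{as}. Since $\bg_2\notin\cD(\cU_1)$, we have $\sqrt{2\epsilon}<\|\bg_2-\bg_1\|<\tau$. Hence
\begin{equation}\label{eq:near}
\cD(\cU_i)\subset\{\bx\mid d(\bx,\cK_i)\leq\mu\}.
\end{equation}
Thus $-\bx_d\notin\cD(\cU)$, and $-\bx_d$ is an equilibrium under \eqref{eq:ar}.

Let $H$ be the $\tau$-periodic function equal to $\cos\psi$ on $(3\pi/4-\tau,3\pi/4]$. It is left-continuous and lower semicontinuous, with $-1/\sqrt2\leq H\leq-1/2$. Therefore,
\[
\mathcal{Q}=\{\bx\in\Sn\mid\ell>0,\ \|\bze\|<1,\ h<H(\psi)\}
\]
is open, and $x_0<0$ on $\mathcal{Q}$. Since $\mathcal{Q}$ contains points arbitrarily close to $-\bx_d$, the open set $\mathcal{Q}\setminus\cU$ is nonempty. We show that solutions starting there stay in $\mathcal{Q}$.

The field $\bP(\bx)\bx_d$ changes neither $\psi$ nor $\bze$. In $\cD(\cU_i)$, \eqref{eq:sys} and \eqref{eq:ar} give
\[
\dot\psi=\frac{B\sin(\psi-i\tau)}{\sqrt2\,\ell},\qquad\dot{\bze}=\frac{B\cos(\psi-i\tau)}{\sqrt2\,\ell}\,\bze.
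\]
By \eqref{eq:sign} and \eqref{eq:near}, while the solution is in $\mathcal{Q}$, a continuous lift of $\psi$ is nondecreasing and $\|\bze\|$ is nonincreasing.

Suppose that $t_1$ is the first time with $\bx(t_1)\notin\mathcal{Q}$. If $\ell(t_1)=0$, then $\|\bp\|\leq\ell$ and $x_0\leq0$ give $\bx(t_1)=-\bx_d$, contradicting uniqueness of solutions. Hence $\ell(t_1)>0$ and $\|\bze(t_1)\|<1$. Monotonicity of $\psi$ and left-continuity of $H$ give $h(t_1)\leq H(\psi(t_1))$, and equality must hold because $\bx(t_1)\notin\mathcal{Q}$.

Choose $i$ such that $\psi(t_1)-i\tau\in(3\pi/4-\tau,3\pi/4]$ modulo $2\pi$. On this interval $2\sin(\cdot)>1$, so $\bx(t_1)\in\cK_i\subset\cU^\circ$. This contradicts safety.

\subsection{Proof of Lemma~\ref{lem:geo}}\label{ap:geo}
In the stereographic coordinate $\bxi=\tan(\theta/2)\bv$,
\begin{gather*}
\|\bx-\bx'\|=\frac{2\|\bxi-\bxi'\|}{\sqrt{(1+\|\bxi\|^2)(1+\|\bxi'\|^2)}},\\
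\|\bx+\bg_i\|=2\cos(\theta/2)=\frac{2}{\sqrt{1+\|\bxi\|^2}}.
\end{gather*}
The image $\mathcal{S}$ of $\cU_i$ is compact and star-shaped about the origin, and
\[
\rho_i(\bxi)=\min_{\bxi'\in\mathcal{S}}\frac{\|\bxi-\bxi'\|}{\sqrt{1+\|\bxi'\|^2}}.
\]
Let $\bxi'$ be a minimizer and let $0<s\leq1$. Since $s\bxi'\in\mathcal{S}$,
\[
\rho_i(s\bxi)\leq\frac{\|\bxi-\bxi'\|}{\sqrt{s^{-2}+\|\bxi'\|^2}}\leq\rho_i(\bxi).
\]
This proves Claim~1.

Since $d(\cdot,\cU_i)$ is $1$-Lipschitz, the difference in Claim~2 is at most $\sin\theta\,\|\bv-\bv'\|/(2\cos(\theta/2))\leq\|\bv-\bv'\|$.

Claim~3 follows from $\rho_i(\bx)\leq\|\bx-\bg_i\|/\|\bx+\bg_i\|=\tan(\theta/2)$ and $\tan(r/2)<r$.

Claim~1 and $\vartheta\leq\theta$ give $\Phi(\cA_i\setminus\cU_i)\subset\cA_i$. On $\cA_i\setminus\cU_i$, we have $\vartheta\in(0,\pi)$, and $\Phi$ preserves $\bv$. Along a meridian in this set, $\lambda$ is positive and nondecreasing, so $\vartheta$ is strictly increasing. Thus $\Phi$ is injective on $\cA_i\setminus\cU_i$. The $\cA_i$ are disjoint and $\Phi$ is the identity outside $\cA$, so Claim~4 follows.

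\subsection{Proof of Lemma~\ref{lem:safe}}\label{ap:safe}
The vectors $\bx$, $\be(\theta,\bv)$ and $\bw$ are mutually orthogonal, so $\bu$ is tangent. The bracket in \eqref{eq:ui} is a convex combination of $\be(\theta,\bv)$ and $(\bx_d^\top\be(\vartheta,\bv))\be(\theta,\bv)+\alpha\bw$. By \eqref{eq:dec}, both have norm at most one. Hence
\begin{equation}\label{eq:bound}
\|\bu_i\|\leq\chi\leq1.
\end{equation}

The open sets $\cO_i$ and $\Sn\setminus\cA$ cover the compact sphere, so it suffices to show that $\bu_i$ is locally Lipschitz on $\cO_i$. The functions $\theta,\rho_i,\lambda,\vartheta,a,\chi,\alpha$, extended by zero at $\bg_i$, are locally Lipschitz there, and $\bv$ is smooth away from $\bg_i$. Only the point $\bg_i$ needs attention.

For $0<\theta\leq r$, we have $\bu_i=\theta\,\mathbf{G}(\bx,\bv)$, where $\mathbf{G}$ is bounded and Lipschitz in the independent variables $(\bx,\bv)$. If $0<\theta\leq\theta'\leq r$, then
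\begin{align*}
\theta\|\bv-\bv'\|&\leq2\sin\theta\,\|\bv-\bv'\|\\
&\leq2\|\sin\theta\,\bv-\sin\theta'\,\bv'\|\leq2\|\bx-\bx'\|.
\end{align*}
Both terms in
\[
\theta\big(\mathbf{G}(\bx,\bv)-\mathbf{G}(\bx',\bv')\big)+(\theta-\theta')\mathbf{G}(\bx',\bv')
\]
are thus bounded by a constant times $\|\bx-\bx'\|$. By \eqref{eq:bound}, $\bu_i$ is continuous at $\bg_i$, so it is Lipschitz near $\bg_i$.

The closed-loop system therefore generates a flow of homeomorphisms $\phi_t$, $t\in\mathbb{R}$. On $\cU_i\setminus\{\bg_i\}$, it reads $\dot\theta=k_1\min\{1,\theta/r\}$, $\dot{\bv}=\mathbf{0}$. A backward solution of these equations moves toward $\bg_i$ along a meridian, and so stays in $\cU_i$. By uniqueness, $\phi_{-t}(\cU)\subset\cU$ for $t\geq0$. Since $\phi_{-t}$ is an open map, also $\phi_{-t}(\cU^\circ)\subset\cU^\circ$. The complements of $\cU$ and $\cU^\circ$ are consequently forward invariant.

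\subsection{Proof of Lemma~\ref{lem:dec}}\label{ap:dec}
Outside $\cA$, we have $\dot W=-k_1\Gamma^2$ and $\|\dot{\bx}\|=k_1\Gamma$, which gives \eqref{eq:out}.

On $\cO_i\setminus\cU_i$, set $y=\bv^\top\bx_d$. Then $W=F(\vartheta,y)$, where
\begin{equation}\label{eq:F}
\begin{aligned}
F(\vartheta,y)={}&1-(\bg_i^\top\bx_d)\cos\vartheta-y\sin\vartheta\\
&+r(a-1-\ln a)
\end{aligned}
\end{equation}
and $a=\min\{1,\vartheta/r\}$. This function is $C^1$ for $\vartheta>0$, with $\partial_\vartheta F=-R$ and $\partial_yF=-\sin\vartheta$. By \eqref{eq:cl},
\begin{equation}\label{eq:y}
\dot y=\frac{c\alpha T^2}{\sin\theta}\geq0,\qquad\|\dot{\bv}\|=\frac{c\alpha T}{\sin\theta}.
\end{equation}

The function $t\mapsto\rho_i(\bx(t))$ is locally Lipschitz, and hence differentiable almost everywhere. At each point of differentiability,
\begin{equation}\label{eq:key}
R\dot\rho_i\geq-|R|\,\|\dot{\bv}\|.
\end{equation}
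To see this, suppose $R(t)\neq0$, and split the increment of $\rho_i$ over $[t,t+s]$ by changing first $\theta$ and then $\bv$. For small $s>0$, the increment of $\theta$ has the sign of $R(t)$. By Claim~1 of Lemma~\ref{lem:geo}, the product of $R(t)$ and the first part is nonnegative. By Claim~2, the second part has magnitude at most $\|\bv(t+s)-\bv(t)\|$. Dividing by $s$ and letting $s\to0$ gives \eqref{eq:key}.

Next, $\lambda$ is a $C^1$ function of $\rho_i$, and
\[
M:=\frac1\lambda\frac{d\lambda}{d\rho_i}=\frac{2\sqrt{1-\lambda}}{r\lambda}\geq0,\qquad\alpha=\frac1{1+M^2}.
\]
Let $\nu=\sin\vartheta/\sin\theta$. Logarithmic differentiation of $\tan(\vartheta/2)=\lambda\tan(\theta/2)$ gives $\dot\vartheta=\nu\dot\theta+M\sin\vartheta\,\dot\rho_i$. Using \eqref{eq:cl}, \eqref{eq:y}, \eqref{eq:key} and $M\alpha\leq\sqrt\alpha$, we obtain
\begin{align*}
\dot W&=-R\dot\vartheta-\sin\vartheta\,\dot y\\
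&\leq-c\nu\big(R^2-M\alpha|R|T+\alpha T^2\big)\\
&\leq-\tfrac12c\nu\big(R^2+\alpha T^2\big).
\end{align*}
Since $\|\dot{\bx}\|^2=c^2(R^2+\alpha^2T^2)$, the quantity $R^2+\alpha T^2$ is at least both $\|\dot{\bx}\|^2/c^2$ and $\alpha\Gamma^2$. Thus $\dot W\leq-\frac12\nu\sqrt\alpha\,\Gamma\|\dot{\bx}\|$.

Finally, $r^2\lambda^2+4(1-\lambda)\leq4$ gives $\sqrt\alpha\geq r\lambda/2$, and
\[
\nu\lambda=\frac{\sin\vartheta\tan(\vartheta/2)}{\sin\theta\tan(\theta/2)}=\frac{\sin^2(\vartheta/2)}{\sin^2(\theta/2)}\geq\sin^2(\vartheta/2).
\]
This proves \eqref{eq:in}.

\subsection{Proof of Lemma~\ref{lem:esc}}\label{ap:esc}
While $a\leq1/4$, the solution stays in a single $\cA_i$, and \eqref{eq:ui} and \eqref{eq:bound} give
\[
\dot\theta\geq k_1\chi(1-2a)\geq k_1\chi/2\geq\|\dot{\bx}\|/2.
\]
If $a(\bx(0))<1/4$, then $\chi$ is positive and nondecreasing during this initial phase, while $\theta<\pi$. So in all cases the first time $t_0$ with $a\geq1/4$ is finite, and the length traveled until then is at most $2\pi$. For $t\geq t_0$, the solution avoids $\cU$ by Lemma~\ref{lem:safe}, and $W$ is nonincreasing by Lemma~\ref{lem:dec}.

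At points of $\cA_i$ with $0<a<1$, we have $\|\Phi(\bx)-\bg_i\|\leq\vartheta=ra$. Hence
\begin{equation}\label{eq:range}
-1-\ln a\leq\frac{W-d_s(\bg_i,\bx_d)}{r}\leq2a-1-\ln a.
\end{equation}
Suppose that $a<1/4$ at some $t>t_0$, and let $t_1\in[t_0,t)$ be the last earlier time with $a=1/4$. Apply the left inequality of \eqref{eq:range} at $t$ and the right one at $t_1$. Since $W(\bx(t))\leq W(\bx(t_1))$, we get $-\ln a(\bx(t))\leq\frac12+\ln4$. Therefore $a(\bx(t))\geq e^{-1/2}/4>1/7$.

\subsection{Proof of Lemma~\ref{lem:kl}}\label{ap:kl}
Let $b=\|\bP(\bg_i)\bx_d\|$, so that $|y|\leq b$ and $T^2=b^2-y^2$. For $0<\vartheta<r$ and $|y|\leq b$, the function \eqref{eq:F} satisfies
\[
\partial_\vartheta^2F\geq\frac r{\vartheta^2}-1\geq\frac1r-1\geq\frac1{2r}.
\]
Consequently, for all $\vartheta'\in(0,r]$,
\begin{align*}
F(\vartheta',y)&\geq F(\vartheta,y)-R(\vartheta'-\vartheta)+\frac{(\vartheta'-\vartheta)^2}{4r}\\
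&\geq F(\vartheta,y)-rR^2.
\end{align*}
Define $\Psi(y)=\inf_{0<\vartheta'\leq r}F(\vartheta',y)$. Then $0\leq W-\Psi(y)\leq rR^2$ at the points under consideration. Moreover, $\Psi$ is $r$-Lipschitz, because $|\partial_yF|\leq r$ for $\vartheta'\leq r$. With $s_\pm=\Psi(\pm b)$, it follows that
\[
\Delta:=\min_\pm|W-s_\pm|\leq rR^2+r(b-|y|).
\]
Suppose $\Delta>0$. If $rR^2\geq\Delta/2$, then $\Gamma^2\geq\Delta/(2r)$. Otherwise $r(b-|y|)\geq\Delta/2$, which implies $\Delta\leq2rb$ and
\[
\Gamma^2\geq T^2\geq b(b-|y|)\geq b\Delta/(2r).
\]

By \eqref{eq:range} and $1/7\leq a<1$, the value $W$ lies in the interval $J=d_s(\bg_i,\bx_d)+[-r,3r]$. Hence $1/\Gamma\leq\varphi_i(W)$ for
\[
\varphi_i(s)=\sum_\pm\sqrt{\frac{2r}{|s-s_\pm|}}\left(\mathbf{1}_J(s)+\frac{\mathbf{1}_{\{|s-s_\pm|\leq2rb\}}}{\sqrt b}\right).
\]
Here we set $\varphi_i(s_\pm)=\infty$, which covers $\Delta=0$, and we omit the second term in the parentheses if $b=0$.

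The integral of $|s-s_\pm|^{-1/2}$ over an interval of length $2L$ is at most $4\sqrt L$. Taking $L=2r$ and $L=2rb$ shows that each of the four terms has integral at most $8r$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{ap:main}
The properties of $\bu$ and Claim~1 are given by Lemma~\ref{lem:safe}.

\subsubsection{Proof of Claim 2}
Consider a nonconstant solution, and let $t_0$ be as in Lemma~\ref{lem:esc}. By uniqueness, the solution never meets an equilibrium, so $\Gamma>0$ for $t\geq t_0$. For such $t$, we also have $\vartheta\geq r/7$ whenever $\bx\in\cA$. Since $\sin^2(r/14)\geq r^2/200$, Lemma~\ref{lem:dec} gives
\begin{equation}\label{eq:speed}
\|\dot{\bx}\|\leq800r^{-3}|\dot W|/\Gamma\quad\text{for almost all }t\geq t_0.
\end{equation}
Along the solution, $W$ is monotone and locally absolutely continuous. Thus, for every interval $I\subset[t_0,\infty)$ and every Borel function $\varphi\geq0$,
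\begin{equation}\label{eq:cov}
\int_I\varphi(W)|\dot W|\,dt\leq\int_{\mathbb{R}}\varphi(s)\,ds.
\end{equation}
All time integrals below are restricted to $t\geq t_0$. From \eqref{eq:aone} and \eqref{eq:cov},
\begin{equation}\label{eq:pi}
\int_{\{a=1\}}\frac{|\dot W|}{\Gamma}\,dt\leq\int_0^2\frac{ds}{\sqrt{s(2-s)}}=\pi.
\end{equation}
By \eqref{eq:out}, the length traveled outside $\cA$ is therefore at most $\pi$.

To pass from $\cA_i$ to $\cA_j$ with $j\neq i$, the solution must increase $d(\bx,\cU_i)$ from at most $2r$ to more than $2\sqrt2\,r$. The points with $2r<d(\bx,\cU_i)\leq2\sqrt2\,r$ lie outside $\cA$. Each passage thus uses a length of at least $0.8r$ outside $\cA$, so there are at most $4/r$ passages.

It follows that $[t_0,\infty)$ splits into at most $1+4/r\leq4.5/r$ intervals, on each of which the solution meets at most one of the $\cA_i$. Applying Lemma~\ref{lem:kl} and \eqref{eq:cov} on each interval gives
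\begin{equation}\label{eq:caps}
\int_{\{a<1\}}\frac{|\dot W|}{\Gamma}\,dt\leq\frac{4.5}{r}\cdot32r=144.
\end{equation}
By Lemma~\ref{lem:esc}, \eqref{eq:speed}, \eqref{eq:pi}, \eqref{eq:caps} and $r^{-3}=8\epsilon^{-3/2}$, the total length is at most
\[
2\pi+6400(\pi+144)\epsilon^{-3/2}<10^6\epsilon^{-3/2}.
\]
A solution of finite length converges, and its limit is an equilibrium because the vector field is continuous.

\subsubsection{Proof of Claim 3}
Since $\bx_d\notin\cA$, near $\bx_d$ we have $W=\frac12\|\bx-\bx_d\|^2$ and $\dot W=-k_1W(2-W)$. This gives local exponential stability. By Claim~2, it remains to find the equilibria $\bx^*\neq\bx_d$ and the solutions converging to them.

\noindent{\bf Case 1: $a(\bx^*)=0$.} Then $\bx^*\in\cU$, and \eqref{eq:ui} gives $\bx^*=\bg_i$ for some $i$. By Lemma~\ref{lem:esc}, no nonconstant solution converges to such a point.

\noindent{\bf Case 2: $a(\bx^*)=1$.} By \eqref{eq:aone}, $\Phi(\bx^*)=\pm\bx_d$. Since $\Phi$ is injective and fixes $\bx_d$, we have $\Phi(\bx^*)=-\bx_d$, and there is at most one such point. If $\bx^*\notin\cA$, then $\bx^*=-\bx_d$ is a strict local maximum of $W$, so no nonconstant solution converges to it.

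\noindent{\bf Case 3: $0<a(\bx^*)<1$.} Then $\bx^*\in\cA_i\setminus\cU_i$ for some $i$, with $\bw=\mathbf{0}$ and $R=0$. The first equality gives $-\bx_d=\bX(\beta,\bv)$ for some angle $\beta$. The second then reads
\begin{equation}\label{eq:eq}
\sin(\beta-\vartheta)=r/\vartheta-1>0,
\end{equation}
so we may take $\beta\in(\vartheta,\vartheta+\pi)$. If $\beta\geq\pi$, then $\bx_d=\bX(\beta-\pi,\bv)$ with $0\leq\beta-\pi<\vartheta\leq\theta$. Claim~1 of Lemma~\ref{lem:geo} would give $\bx_d\in\cA_i$, contrary to Assumption~\ref{as}. Hence $\vartheta<\beta<\pi$, and $(\beta,\bv)$ are the polar coordinates of $-\bx_d$ about $\bg_i$.

Equation \eqref{eq:eq} says that $\vartheta(1+\sin(\beta-\vartheta))=r$. On $(0,\min\{r,\beta\})$, the derivative of the left-hand side is at least $1-r>0$, so $\vartheta$ is determined uniquely. By injectivity of $\Phi$, each $\cA_i$ contains at most one equilibrium of this kind.

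There are thus at most $2m+1$ undesired equilibria. Only those in $\cA\setminus\cU$, of which there are at most $m+1$, can attract a nonconstant solution.

Let $\bx^*\in\cA_i\setminus\cU_i$ be one of these. In both Cases~2 and~3, it lies on the meridian through $-\bx_d\neq\pm\bg_i$. The direction of this meridian is the unique minimizer of $y=\bv^\top\bx_d$. A solution converging to $\bx^*$ eventually stays in $\cO_i\setminus\cU_i$, where $y$ is nondecreasing by \eqref{eq:y}. (The same angular monotonicity is used in \cite[Lemma~6]{st}.) Since $y$ tends to its minimum, it equals that minimum from some time on. The solution then lies on the meridian of $\bx^*$.

Two nonconstant orbits that approach $\bx^*$ along this meridian from the same side share a point, and hence coincide. So at most two nonconstant orbits converge to $\bx^*$, and there are at most $2m+2$ in total. Each is a $C^1$ curve, which has measure zero in $\Sn$ because $n\geq2$. This proves Claim~3.

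\end{document}
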